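# AN OPTIMAL BOUND ON UNSCHEDULED JOBS FOR THE GENERALIZED ASSIGNMENT PROBLEM WITH FEW MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a feasible generalized assignment problem with $m$ machines, Trick's linear relaxation heuristic leaves at most $m-1$ jobs unscheduled. We reduce this to $\lfloor m/2\rfloor$, which is best possible in polynomial time for every fixed $m\ge2$ unless $P=NP$. The running time is a doubly exponential function of $m$ times a polynomial whose degree does not depend on $m$. The algorithm first finds an assignment that meets at least half of the capacities exactly and exceeds each of the others by a fraction of one job. If costs are nonnegative, an attainable budget can also be met at the price of one more job.

## 1 Introduction

In the generalized assignment problem, jobs are placed on machines of limited capacity, and both the size and the cost of a job depend on its machine. Deciding whether all jobs fit is NP–complete for two machines. When capacities cannot be exceeded, an efficient method must therefore leave some jobs out. We determine how many.

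Benders and van Nunen [2] showed that a basic solution of the linear relaxation splits at most $m$ jobs. Trick [13] proposed the number of unscheduled jobs as a measure of performance. He proved that his heuristic loses at most $m-1$ jobs when the relaxation is feasible, and noted that one job matters because $m$ is often small.

The other standard methods also lose about one job per machine. The roundings of Lenstra, Shmoys and Tardos [10] and of Shmoys and Tardos [12] may overload each machine by one job. Approximation schemes for few machines, from Horowitz and Sahni [7] to the additive schemes of Brinkop et al. [3], make the overloads small, but removing a small overload still costs a job. One constraint can be kept exact by treating it as the objective (see Herzel et al. [6]), which gives $m-1$ again. We know of no published improvement on $m-1$, even for fixed $m$.

The fraction one half appears in work of Bazgan et al. [1] on problems with $p$ objectives. They prove that there exists a set of polynomially many solutions that matches every solution exactly in $\lceil p/2\rceil$ objectives and approximately in the rest. Their argument selects from the set of all solutions and does not give an efficient algorithm.

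In this paper we show that the right bound for a fixed number of machines is $\lfloor m/2\rfloor$. Moreover, it can be attained without $m$ entering the exponent of the running time. Such a running time is unlikely for the exact problem even when all sizes are small integers (Jansen et al. [8]).

The idea is that a machine can make room for its rounding error by trading jobs for slightly smaller ones. Its trading partner may become overloaded, but then one overload has taken care of two machines. The difficulty is to locate the sizes at which trades are possible without trying all of them. We do this with a mixed integer relaxation. Either its solutions supply the trades, or its failure gives a short list of ways to learn something about an optimal schedule.

## 2 Formulation and Results

There are $n\ge 2$ jobs and $m$ machines. Job $j$ has size $a_{ij}$ and cost $c_{ij}$ on machine $i$. Machine $i$ has capacity $b_i$, and there is a budget $b_*$. All data are nonnegative integers, and $L$ is the length of their binary encoding.

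We add a machine 0, with zero sizes and costs, to hold the unscheduled jobs. An *assignment* is a 0–1 solution of
$$\sum_{i=0}^m x_{ij}=1,\qquad j\in\{1,\dots,n\}. \tag{1}$$
A *fractional assignment* is a nonnegative solution of (1). The *rows* are the $m+1$ inequalities
$$\sum_j a_{ij}x_{ij}\le b_i\quad (i=1,\dots,m),\qquad\qquad \sum_{i,j}c_{ij}x_{ij}\le b_*. \tag{2}$$
The left side of a row is its *load*. A machine whose row is violated is *overloaded*. A *schedule* is an assignment with no overloaded machine. The jobs not on machine 0 are *placed*.

**Theorem 1** *Let $1/\varepsilon$ be a positive integer, and suppose some schedule places $k$ jobs at cost at most $b_*$. In deterministic time $f(m,\varepsilon)L^{O(1)}$ one can find an assignment that places $k$ jobs and has the following properties.*

*(a) At most $\lfloor m/2\rfloor$ machines are overloaded.*

*(b) Each overloaded machine exceeds its capacity by at most $\varepsilon$ times the size of the largest job assigned to it.*

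*(c) No single cost used exceeds $b_*$, and the total cost exceeds $b_*$ by at most $\varepsilon$ times the largest single cost used.*

*Here $\log\log f(m,\varepsilon)=O(m^2+m\log(1/\varepsilon))$.*

The proof occupies Sections 3 and 4. The bound on unscheduled jobs follows at once.

**Theorem 2** *A schedule that places at most $\lfloor m/2\rfloor$ fewer jobs than the maximum can be found in time $2^{2^{O(m^2)}}L^{O(1)}$. Under the hypothesis and within the time bound of Theorem 1, one can find a schedule of at least $k-\lfloor m/2\rfloor$ jobs with cost at most $(1+\varepsilon)b_*$, and a schedule of at least $k-\lfloor m/2\rfloor-1$ jobs with cost at most $b_*$.*

PROOF: Remove the largest job from each overloaded machine in Theorem 1. To meet the budget exactly, also remove the most expensive job. For the first statement, set all costs to zero, take $\varepsilon=1$, and try every $k$. □

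We use the theorem of H.W. Lenstra [9]: a rational linear system in which $q$ of the variables must be integers can be solved, or shown infeasible, in time $2^{q^{O(1)}}$ times a polynomial of fixed degree in its length.

To *guess* a value means to branch over all its possibilities. Every output is checked against Theorem 1, so wrong guesses do no harm. The analysis follows the branch whose guesses are correct for a *reference assignment* $O$. Initially $O$ is the schedule assumed in Theorem 1. The algorithm does not know $O$.

## 3 Rounding a Mixed Integer Relaxation

Throughout, let
$$D=(m+1)^2,\qquad K=17^mD,\qquad F=2m^2K.$$

We begin by grouping similar jobs. For each row $r\in\{1,\dots,m,*\}$, guess whether its load in $O$ is at most $b_r/2$. If so, put $T_r=B_r=b_r$. Otherwise call the row *heavy*. The largest coefficient that $O$ uses in a heavy row exceeds $b_r/(2n)$. We can therefore guess, among $O(\log n)$ of the values $b_r,b_r/2,b_r/4,\dots$, a number $T_r$ such that this coefficient lies in $(T_r/2,T_r]$. For a heavy row put $B_r=b_r+\varepsilon T_r/2$. In both cases let
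$$\tau_r=\frac{\varepsilon T_r}{2(K+m)}.$$
The load of row $r$ in $O$ is then at most $B_r-(K+m)\tau_r$.

Allow job $j$ on machine $i\ge1$ if $a_{ij}\le T_i$ and $c_{ij}\le T_*$, and allow every job on machine 0. Cut each range $[0,T_r]$ into intervals of length $\tau_r/2$, closed on the right, with 0 in the first interval. Note that $T_r/2$ is an endpoint. Two jobs belong to the same *class* if they have the same allowed machines and, on each of these, their sizes lie in a common interval and their costs lie in a common interval. Let $M(C)$ be the set of machines allowed for class $C$. From now on, assignments use allowed pairs only.

The *counts* of a fractional assignment are the numbers $N_{iC}=\sum_{j\in C}x_{ij}$. They are *proper* if those of machine 0 sum to $n-k$ and if, for each heavy row $r$, those whose coefficients in row $r$ exceed $T_r/2$ sum to at least 1. An assignment with proper counts and load at most $B_r$ in every row places $k$ jobs and satisfies (b) and (c).

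Each machine is either *open* or *settled*. Initially the machines with heavy rows are open, and the others, including machine 0, are settled. Let $p$ be the number of open machines, and put $\tau_0=0$. As the algorithm runs it will settle machines, split classes, and reset some $B_i$ and $\tau_i$. The following conditions hold initially and will be maintained.

**(I1)** If $i\in M(C)$ and $|M(C)|\ge2$, then on machine $i$ the jobs of $C$ differ by at most $\tau_i$ in size and at most $\tau_*/2$ in cost.

**(I2)** $O$ uses allowed pairs and has proper counts. Its load is at most $b_i$ on each open machine. Its load is at most $B_r-(K+p)\tau_r$ in every other row $r$.

**(I3)** Each open machine has $B_i=b_i+(K+m)\tau_i$. At most half of the settled machines in $\{1,\dots,m\}$ have $B_i>b_i$.

Thus a settled machine has room for $K$ exchanges of jobs within classes. An open machine may have no room at all, and we need finer information about it.

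Each open machine $i$ has a *scale* $s_i$. For every class $C$ with $i\in M(C)$ it also has a *window* $[l_{iC},u_{iC}]$ of length at most $s_i$. A job $j\in C$ is below, in, or above this window according to the value of $a_{ij}$. A fractional assignment *obeys* the windows if $x_{ij}=1$ for every job below a window of $i$, and $x_{ij}=0$ for every job above one. A job of $C$ is *shared* by two machines of $M(C)$ if it lies in the window of each of the two that is open.

Guess the residues modulo $2m$ of the counts of $O$. The relaxation *MGAP* asks for a fractional assignment that

1. satisfies the load bounds in (I2),
2. obeys the windows, and
3. has proper integer counts with the guessed residues.

If $O$ obeys the windows, then it is a solution of MGAP. With $d$ classes there are at most $(m+1)d$ integer variables, so Lenstra's theorem applies, even after adding a linear constraint.

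Grouping similar jobs and keeping only their counts integral is a familiar device in approximation schemes (compare [3]). The next lemma is the basis argument of [2, 13] in this setting.

**Lemma 1** *Let $x$ be a fractional assignment with integer counts. Suppose that any two jobs of one class with $0<x_{ij}<1$ differ in size on machine $i$ by at most $v_i$. In polynomial time one can find an assignment with the same counts that increases the load of each machine $i$ by at most $Dv_i$, and the cost by at most $D\tau_*$.*

PROOF: Consider the fractional assignments that have the counts of $x$, vanish where $x$ does, and have no load greater than in $x$. Let $y$ be a vertex of this polytope. Form a bipartite graph with a node for each job, a node for each pair $(i,C)$, and an edge for each fractional $y_{ij}$.

The values at each node have an integer sum. The value on a bridge would be a signed sum of such integers, so there are no bridges. There are at most $m+1$ independent cycles, since otherwise some nonzero combination of alternating cycles would preserve all $m+1$ loads and $y$ would not be a vertex. Hence at most $m+1$ cycles cover all the edges. A cycle stays within one class, so it contains at most $m+1$ jobs. Thus $y$ splits at most $D$ jobs.

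Reassign these jobs along the edges of the graph by an integer solution of the transportation problem with the same node sums. At most $D$ units move, and each node $(i,C)$ gains as much as it loses. The bounds follow, using (I1) for the cost. □

We next say when an open machine can make room for this error. Some pairs $(i,C)$ will be marked as *counted*, meaning that the count $N_{iC}$ of $O$ has been guessed. For each open machine $i$ and class $C$ with $i\in M(C)$, define a point $t_{iC}$ of the window as follows.

* If $(i,C)$ is counted, $t_{iC}$ is the point of the window nearest to the $N_{iC}$-th smallest of the sizes $a_{ij}$, $j\in C$. If $N_{iC}=0$, it is $l_{iC}$.
* Otherwise, $t_{iC}$ is the least $t$ with the following property: for some $h\in M(C)\setminus\{i\}$, some solution of MGAP gives $h$ at least $F$ units of jobs of $C$ that are shared by $i$ and $h$ and have $a_{ij}\le t$. Fix one such $h$ and call it the *partner* of $(i,C)$. If no such $t$ exists, then $t_{iC}=u_{iC}$ and there is no partner.

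An open machine $i$ is *rich* if $s_i<1$. It is also rich if some pair $(i,C)$ has a partner $h$ and some solution of MGAP gives $i$ at least $F$ units of jobs of $C$ that are shared by $i$ and $h$ and have
$$a_{ij}\ge t_{iC}+s_i/16.$$
The points $t_{iC}$ and the rich machines can be found with polynomially many applications of Lenstra's theorem.

**Theorem 3** *If MGAP is feasible and every open machine is rich, then the solutions witnessing this can be converted in polynomial time into an assignment as in Theorem 1.*

PROOF: Each open machine $i$ with $s_i\ge1$ has a class $C$, a partner $h(i)$, and two solutions of MGAP. One solution gives small shared jobs to $h(i)$, and the other gives large shared jobs to $i$. Pad this collection with arbitrary solutions, allowing repetition, until it has exactly $2m$ members. Let $x$ be their average.

Corresponding counts are congruent modulo $2m$, so $x$ has integer counts. (This is the parity argument familiar from Doignon's theorem [5].) The counts are proper, and $x$ obeys the windows and the load bounds. For each $i$ as above, $x$ gives $h(i)$ at least $F/(2m)=mK$ units of the small jobs, and gives $i$ at least $mK$ units of the large ones.

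Draw an arc from each such $i$ to $h(i)$. The directed cycles are disjoint, and each contains at least two open machines. *Release* one machine on each cycle by deleting its outgoing arc. Number the machines that still have an outgoing arc $i_1,i_2,\dots$, so that all arcs among them go forward. Put $\mu_q=16\cdot17^{q-1}D$. Then
$$D+\sum_{q'<q}\mu_{q'}=\mu_q/16,\qquad\qquad D+\sum_q\mu_q\le K. \tag{3}$$

For each $q$, move $\mu_q$ units of the large jobs from $i_q$ to its partner, and move $\mu_q$ units of the small jobs back. Take the jobs in proportion to their values in $x$. Each of these at most $m$ exchanges uses at most a fraction $1/m$ of any variable, so they can all be made. The counts do not change. Only shared jobs move, so the windows are still obeyed. Now apply Lemma 1.

Machine $i=i_q$ sheds load at least $\mu_qs_i/16$ in its own exchange. It is the partner only of machines numbered earlier, and each unit they exchange adds at most $s_i$ to its load. Its fractional jobs lie in its windows, so rounding adds at most $Ds_i$. By (3), its final load is at most $b_i$.

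An open machine with $s_i<1$ has at most one integer size in each window, so its load does not increase.

On a settled or released machine the load grows by at most $K\tau_i$, by (I1) and (3). Likewise the cost grows by at most $K\tau_*$. By the bounds in (I2) and (I3), all these loads are at most $B_r$. This proves (b) and (c).

Finally, at most $p/2$ machines are released, and at most $(m-p)/2$ settled machines have $B_i>b_i$. No other machine is overloaded, which proves (a). □

## 4 Improving the Relaxation

If some open machine is not rich, we shrink its windows around the points $t_{iC}$. This involves no branching.

**Narrow.**
Input: MGAP with its windows and scales.
Output: success, or failure together with the record of all iterations.

Step 0) If MGAP is infeasible, stop with failure. Otherwise, if every open machine is rich, stop with success.

Step 1) Choose an open machine $i$ that is not rich, and let $s=s_i$. For each of its windows $[l,u]$, with point $t$:
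  if $t-l\ge s/4$, replace $l$ by $t-s/8$;
  if $u-t\ge s/4$, replace $u$ by $t+s/8$.

Step 2) Set $s_i=s/2$. Go to step 0.

Each new window contains $t$ and has length at most $s/2$. An end of a window either stays where it is or moves inward by at least $s/8$. Scales will start at $b_i$, so there are $O(L)$ iterations.

Suppose that $O$ obeys the windows at the start and that Narrow fails. Call $O$ *ready* at an iteration with machine $i$ and scale $s$ if one of the following holds:

* $O$ leaves at least $s/16$ of the capacity $b_i$ unused;
* some class contains a job $j$ on $i$ and a job $j'$ not on $i$ with $a_{ij}-a_{ij'}\ge s/16$.

The *critical iteration* is the first one at which $O$ is ready or after which $O$ no longer obeys the windows. It exists because MGAP became infeasible. At its start, $O$ is a solution of MGAP.

We will show that knowing the critical iteration allows progress. We cannot afford to try every iteration, because repeating that guess would put $m$ into the exponent of $L$. The next theorem avoids this.

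**Theorem 4** *If there are at most $d$ classes, then a list of $(md\log n)^{O(1)}$ iterations containing the critical one can be computed, without knowing $O$, in time $2^{d^{O(1)}}L^{O(1)}$.*

PROOF: We make a list for each machine $i$. Suppose the critical iteration has machine $i$ and scale $s$. List the first iteration of machine $i$, and assume from now on that it is not the critical one. The preceding iteration of $i$ had scale $2s$ and $O$ was not ready there. Hence the unused capacity $z$ of machine $i$ in $O$ satisfies $0\le z<s/8$.

For each class $C$ with $i\in M(C)$, let $\gamma_C$ be the lower end of its final window. This point lies in all the earlier windows of the run. Using the counts of $O$, define
$$\beta=b_i-\sum_{C:\,i\in M(C)}\Big(\gamma_CN_{iC}+\sum_{j\in C:\ a_{ij}<\gamma_C}(a_{ij}-\gamma_C)\Big). \tag{4}$$
Call a job $j$ of such a class *misplaced* if $O$ puts it on $i$ and $a_{ij}>\gamma_C$, or puts it elsewhere and $a_{ij}<\gamma_C$. Writing $b_i$ as $z$ plus the load of $i$ gives
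$$\beta=z+\sum_C\ \sum_{j\in C\text{ misplaced}}|a_{ij}-\gamma_C|. \tag{5}$$
At the start of the critical iteration $O$ obeys the windows, so every misplaced job lies in its window. Therefore $\beta\le(n+1)s$.

If $O$ is ready, then (5) gives $\beta\ge s/16$. If it is not ready, then some end of a window moves past a misplaced job $j$ to a new position $e$. In that case
$$|e-\gamma_C|<|a_{ij}-\gamma_C|\le\beta.$$
Any later iteration that moves this end has scale less than $8\beta$, because the end moves by at least an eighth of the scale and never passes $\gamma_C$.

In both cases $\beta>0$. Let $P$ be the integer power of 2 with $P/2<\beta\le P$. We have shown that one of the following holds:

(i) $P/(2n+2)<s\le16P$;

(ii) for some end of some window, the critical iteration is the last one of scale greater than $16P$ that moves this end.

The scale is halved at each iteration of machine $i$. So for a given $P$ there are $O(\log n)$ iterations of type (i), and at most $2d$ of type (ii).

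It remains to list the possible values of $P$. The argument is a variant of a lemma of Goemans (see Radzik [11]). By (4), $\beta$ is a known linear function of the vector $(1,(N_{iC})_C)$, which has at most $d+1$ entries, all in $\{0,\dots,n\}$. By Cramer's rule, any $d+2$ such vectors satisfy a nontrivial linear relation whose coefficients are integers of absolute value at most $H=(d+1)!\,n^{d+1}$. Their values under the function cannot all be positive with each more than $(d+1)H$ times the next, since the first nonzero term of the relation would then outweigh the rest. Hence the positive values of the function give only $O(d\log(dH))=O(d^2\log(dn))$ values of $P$.

Every window end produced by the algorithm is a multiple of $2^{-\lfloor\log_2b_i\rfloor-4}$, and so is $\beta$. Also $\beta\le(n+1)b_i$. There are thus $O(L)$ powers of 2 to test, and each test is an integer program in at most $d$ variables. □

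Now restore the windows and scales to their values at the start of the critical iteration. Let $i$ and $s$ be its machine and scale. There are three cases.

**Case A.** *$O$ is ready.* We settle machine $i$.

If $O$ leaves less than $s/16$ unused on $i$, change $O$ by swapping the jobs $j$ and $j'$ in the definition of ready, and guess the machine $h$ that held $j'$. Both jobs lie in the window of $i$, because $l_{iC}\le a_{ij'}<a_{ij}\le u_{iC}$. The swap uses allowed pairs and preserves the counts.

With or without a swap, $O$ now obeys the windows of $i$ and has load at most $b_i-s/16$ there. Declare $i$ settled, with
$$B_i=b_i,\qquad \tau_i=\frac{s}{16(K+m)}.$$
Split each class $C$ with $i\in M(C)$ as follows.

* The jobs below the window form a class allowed only on $i$.
* The jobs above it form a class allowed on $M(C)\setminus\{i\}$.
* The jobs in it form at most $16(K+m)$ classes allowed on $M(C)$, in each of which the sizes on $i$ differ by at most $\tau_i$.

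If there was a swap and $h$ was open, declare $h$ settled too, keeping its $B_h$ and $\tau_h$.

Condition (I1) holds by construction, and $O$ still uses allowed pairs and has proper counts. Machine $i$ satisfies its new bound in (I2). A swap adds at most $\tau_h$ to the load of $h$ and at most $\tau_*$ to the cost. For the cost, and for $h$ if it was already settled, this is covered by the decrease in $p$. If $h$ was open, its load is at most $b_h+\tau_h=B_h-(K+m-1)\tau_h$, and now $p\le m-2$. Thus (I2) holds. Condition (I3) holds because $h$ is settled only together with $i$, which has $B_i=b_i$.

If $O$ is not ready, it disobeys the new window of some class $C$. Write $t=t_{iC}$. At least one of the next two cases occurs.

**Case B.** *Some job $j'\in C$ not on $i$ has $l_{iC}\le a_{ij'}<t-s/8$.* We guess $N_{iC}$ and mark $(i,C)$ as counted.

**Case C.** *Some job $j\in C$ on $i$ has $t+s/8<a_{ij}\le u_{iC}$.* We raise $l_{iC}$ to $t+s/16$.

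The occurrences of Case A divide the computation into *stages*. Within a stage, $O$ and the classes are fixed. Each run of Narrow starts with windows contained in those with which the previous run of the stage started.

**Theorem 5** *In Cases B and C the pair $(i,C)$ was not yet counted. In Case B, the count $N_{iC}$ of $O$ is one of $mF$ computable values. In Case C, the pair has a partner $h$ and $O$ obeys the modified windows. Case C occurs at most once per stage for each triple $(i,h,C)$.*

PROOF: Suppose $(i,C)$ is counted. Let $S$ consist of $N_{iC}$ jobs of $C$ with the smallest sizes on $i$.

In Case B we have $t>l_{iC}$, so $S$ is nonempty and its largest size is at least $t$. Then $j'\in S$. Since $j'$ is not on $i$, some job of $C\setminus S$ is on $i$, and its size is at least $t$.

In Case C we have $t<u_{iC}$, so all sizes in $S$ are at most $t$. Then $j\notin S$. Since $j$ is on $i$, some job of $S$ is not.

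Either way $O$ is ready, a contradiction. So the pair is not counted.

Consider Case B. Since $O$ is not ready, it puts no job of $C$ with $a_{ij}\ge t$ on $i$. Let $J$ be the set of jobs of $C$ that have $a_{ij}<t$ and are not below the window of any other open machine. Every job of $C$ on $i$ belongs to $J$. If $O$ puts a job of $J$ on a machine $h\ne i$, that job is shared by $i$ and $h$. Since $O$ solves MGAP, the definition of $t$ shows that each of the at most $m$ machines $h$ receives fewer than $F$ such jobs. Hence $|J|-mF<N_{iC}\le|J|$.

Consider Case C. Since $t<u_{iC}$, there is a partner $h$. Since $O$ is not ready, it puts on $i$ every job of $C$ of size less than $t+s/16$. It therefore obeys the modified window. Machine $i$ was not rich, so after the modification the following holds:

$(\dagger)$ $O$ puts on $i$ fewer than $F$ of the jobs of $C$ shared by $i$ and $h$.

All later windows of the stage are contained in the present ones, so $(\dagger)$ remains true.

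Suppose Case C occurs again for $(i,h,C)$, with point $t'$ and scale $s'$. By the definition of a partner, at least $F$ shared jobs have size at most $t'$ on $i$. By $(\dagger)$, one of them is not on $i$. But some job of $C$ on $i$ has size greater than $t'+s'/8$. So $O$ is ready, a contradiction. □

We can now state the whole algorithm.

**Half–Exact.**
Input: an instance, $k$, and $\varepsilon$.
Output: an assignment as in Theorem 1.

Step 0) Guess the heavy rows and the numbers $T_r$. Form the classes.

Step 1) Begin a stage. Guess the residues of the counts. Give each open machine the scale $b_i$ and the windows $[0,b_i]$. Mark no pair as counted.

Step 2) Run Narrow. If it succeeds, apply Theorem 3 and stop.

Step 3) Guess the critical iteration from the list of Theorem 4, and restore its windows and scales. Guess the case and, in Cases B and C, the class. Carry out that case.

Step 4) After Case A go to step 1. After Case B or C go to step 2.

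PROOF OF THEOREM 1: Case A occurs at most $m$ times, so the number of classes never exceeds
$$d=\Big(1+\big(4(K+m)/\varepsilon\big)^2\Big)^m\big(16(K+m)+2\big)^m=2^{O(m^2+m\log(1/\varepsilon))}.$$

On the correct branch (I1)–(I3) hold, and $O$ obeys the windows whenever step 2 begins. By Theorem 5, a stage contains at most $md$ occurrences of Case B and at most $m^2d$ of Case C. Hence Narrow succeeds within $(m+1)(md+m^2d+1)$ runs, and Theorem 3 gives the assignment. We abandon any branch that makes more runs than this.

A branch makes $d^{O(1)}$ guesses, each among at most $2^{d^{O(1)}}(\log n)^{O(1)}$ possibilities. Since $(\ln n)^q\le q^qn$ for every $q\ge1$, there are at most $2^{d^{O(1)}}n$ branches. Each takes time $2^{d^{O(1)}}L^{O(1)}$. □

The signs of the sizes mattered only in choosing the numbers $T_r$. The method therefore also covers lower bounds on loads, as in dividing goods among $m$ agents who each have a target value.

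**Theorem 6** *Let the sizes and capacities be integers of either sign, and omit the costs. If some schedule places $k$ jobs, then within the time bound of Theorem 1 one can find an assignment of $k$ jobs that overloads at most $\lfloor m/2\rfloor$ machines, each machine $i$ by at most $\varepsilon\max_j|a_{ij}|$.*

PROOF: Put $T_i=\max_j|a_{ij}|$ and $B_i=b_i+\varepsilon T_i/2$, and let the cost row be zero. Allow all pairs and start with machines $1,\dots,m$ open. Require of proper counts only that $k$ jobs are placed. Form the classes from the ranges $[-T_i,T_i]$. Begin each stage with these ranges as windows and with scales $2T_i$. The proof is otherwise unchanged, with $2T_i$ in place of $b_i$ in the last paragraph of the proof of Theorem 4. □

## 5 Lower Bounds

Two simple reductions show that the number of jobs in Theorem 2 cannot be reduced and that the dependence on $m$ cannot be made polynomial. In both, a job is kept off a machine by giving it a size larger than the capacity.

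**Theorem 7** *Fix $m\ge2$. Unless $P=NP$, no polynomial algorithm always leaves fewer than $\lfloor m/2\rfloor$ jobs unscheduled on instances in which all jobs can be scheduled.*

PROOF: Take an instance of the NP–complete partition problem, consisting of positive integers with sum $2W$. Form $\lfloor m/2\rfloor$ pairs of machines of capacity $W$. Give each pair its own copy of the integers as jobs, usable on that pair only. If $m$ is odd, the last machine can take no job.

If a partition exists, all jobs can be scheduled. A schedule that omits fewer than $\lfloor m/2\rfloor$ jobs contains one complete copy, and so exhibits a partition. □

For the second reduction we use the result of Dinur, Guruswami, Khot and Regev [4], with vertex weights removed by the usual duplication. For every $\delta>0$, it is NP–hard to distinguish hypergraphs on a set $V$ that have a vertex cover of size at most $\delta|V|$ from those in which every cover has size at least $(1-\delta)|V|$.

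**Theorem 8** *Unless $P=NP$, the bound $\lfloor m/2\rfloor$ of Theorem 2 cannot be attained in time polynomial in both $m$ and $L$.*

PROOF: Take $\delta=1/5$ and a hypergraph with $|V|>5$ and $Q\ge1$ edges. Make one machine of capacity $Q$ for each vertex, and one spare machine of capacity $\lfloor|V|/5\rfloor$. Each vertex has a job of size $Q$ on its own machine and size 1 on the spare machine. Each edge has a job of size 1 on the machines of its vertices. No other placement is usable.

Given a cover of size at most $|V|/5$, move its vertex jobs to the spare machine. Then all jobs fit.

Conversely, suppose a schedule omits $r$ jobs. Take the vertices whose jobs are not on their own machines, and add one vertex from each omitted edge. This is a cover of size at most $|V|/5+r$. If $r\le m/2=(|V|+1)/2$, its size is less than $4|V|/5$. The algorithm would thus distinguish the two kinds of hypergraph. □

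In conclusion, unless $P=NP$, polynomial time on a fixed number of machines costs exactly one job for every two machines in the worst case. The constants in Half–Exact are far too large for computation, so it does not replace the heuristic of [13] in practice. We do not know whether a singly exponential function of $m$ suffices.
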